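# Credits vs. Discounts on Tolled Networks: When Does a Subsidy Threshold Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-income users of tolled express lanes can be supported through credit-based congestion pricing (CBCP) or discount-based congestion pricing (DBCP). For one highway segment with identical lanes, a latency with positive third derivative, and a single eligible group, Chiu, Jalota and Pavone proved that discounts give more express lane access below a threshold subsidy level and credits give more above it. They left the network case open. We study acyclic networks with one origin-destination pair and time-varying tolls and values of time (VoTs), measuring access by toll-weighted express lane flow. For one eligible group and any ineligible population, we express the largest equilibrium access under CBCP by an exact formula in two DBCP quantities. We then determine on which networks the threshold survives when all users form one eligible group, latencies are convex, and the two lanes of each edge have equal free-flow times. If all paths have equal free-flow times, a threshold is guaranteed exactly on series-parallel networks. Without that condition, it is guaranteed exactly on corridors. With identical lanes and affine latencies, it is guaranteed on every network. Finally, we extend the known comparison for mixed populations to series-parallel networks with equal free-flow path times, under explicit conditions on latencies and demands.

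## 1 Introduction

Express lane tolls relieve congestion, but they tend to reserve the faster lane for those who can afford it. An agency that wants to open the lane to low-income users can give them a fixed travel budget, or it can reduce each toll by a fixed fraction. Which instrument is more effective depends on the size of the subsidy.

Chiu, Jalota and Pavone [1] made this dependence precise for a single edge whose two lanes share a latency with positive third derivative. When all users form one eligible group, DBCP gives more access below a critical subsidy level and CBCP gives more above it [1, Theorem 5.2]. When an equally large ineligible group is added, the levels that favor DBCP form an interval, possibly empty [1, Theorem 5.4]. They proposed the extension to general networks as future work.

On a network, users also choose their paths and decide where and when to spend their credits. We show that these choices preserve the threshold on a large class of networks, and we identify that class.

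Section 2 discusses earlier work and Section 3 gives the model, which has one origin-destination pair. Section 4 represents each CBCP equilibrium as a DBCP equilibrium with endogenous discounts. Section 5 contains our results, all stated for toll-weighted access in the equilibrium where it is largest.

1. **General networks.** With one eligible group and any ineligible groups, access under CBCP is the median of the subsidy level and the access at zero and at full discount. The formula also holds for several eligible groups, if their VoTs are time-invariant and they use no tolled lane without a subsidy (Theorem 5.1).

2. **Existence of a threshold.** Suppose all users form one eligible group, latencies are convex, and the lanes of each edge have equal free-flow times. Theorems 5.2 and 5.3 give the classification below. They also show that affine latencies on identical lanes give a threshold on every network, whereas any higher exponent can destroy it on every network other than a corridor.

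   | Network | Equal free-flow path times | Arbitrary free-flow path times |
   |---|---|---|
   | Corridor (a single path) | threshold | threshold |
   | Any other series-parallel network | threshold | can fail |
   | Any other network | can fail | can fail |

3. **Mixed populations.** For one eligible group and ineligible groups with higher VoTs, we extend the interval result to series-parallel networks with equal free-flow path times (Theorem 5.4). This requires conditions on the latencies and the eligible share of demand. It leaves open a range of subsidy levels, which shrinks to a point when all ratios of eligible to ineligible VoTs agree.

Section 6 lists the questions that remain.

**Notation.** We write $[T]=\{1,\dots,T\}$ and $z^+=\max\{z,0\}$. The median of three numbers is denoted $\operatorname{med}$.

## 2 Related Work

Jalota et al. [2] introduced the model in which only eligible users receive non-tradeable credits, on a single highway segment. Chiu et al. [1] added out-of-pocket payments and discounts. On general networks they proved that equilibria exist and gave convex programs, which for CBCP require time-invariant eligible VoTs. Their single-edge comparison is the closest result to ours, and we use their model and their rule for matching a credit to a discount. A sequel [3], which we cite from memory and could not consult, compares the policies by a societal cost combining user costs and toll revenue. We know of no earlier comparison theorem for access beyond a single edge.

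Several of our tools are standard. The equilibrium potential is that of Beckmann et al. [4], and Proposition 4.1 is the usual monotonicity argument for traffic equilibria [5]. Pricing a credit constraint by its multiplier is familiar from tradeable credit schemes [6]. The observation that a small in-kind transfer does not change marginal incentives goes back at least to Southworth [7].

Series-parallel networks are known to mark the boundary for other routing phenomena, including Braess's paradox [8] and the benefit of user diversity [9]. Lemma B.2 draws on the alternating paths of Nikolova and Stier-Moses [10] and on the auxiliary graphs used to characterize inducible flows [11, 12]. Englert et al. [13] bound the response of an equilibrium to a scaling of demand. The step that drives our results is a bound on the response of tolled flow to a scaling of all tolls (Lemmas B.1–B.3).

## 3 DBCP and CBCP Equilibria

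### 3.1 Setup

Let $\mathcal N=(I,E)$ be a finite acyclic directed multigraph with origin $o$ and destination $d$, in which every node and edge lies on an $o$–$d$ path. Unless other endpoints are named, a *path* is a directed $o$–$d$ path. Each edge $e$ has an express lane $(e,1)$ and a general purpose lane $(e,2)$. A *route* is a path with a choice of lane on each edge. Each lane $a$ has a continuous, strictly increasing latency $\ell_a:[0,\infty)\to[0,\infty)$.

Users form finitely many eligible groups $\mathcal G_E$ and ineligible groups $\mathcal G_I$. In each period $t\in[T]$, group $g$ has VoT $v_t^g>0$ and sends an $o$–$d$ lane flow $y_t^g$ of value $r^g>0$. We normalize the total eligible demand to one and write $r$ for the total demand. The aggregate lane flow is $x_t=\sum_g y_t^g$.

The express lane of $e$ carries a toll $\tau_{e,t}\ge0$. We regard $\tau_t$ as a vector indexed by lanes, equal to zero on general purpose lanes. The face value of the tolls incurred by group $g$ is
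$$S^g(y)=\sum_t\tau_t\cdot y_t^g .$$

### 3.2 Discount-Based Congestion Pricing (DBCP)

Let $q=(q_t^g)\ge0$ be *prices* that convert tolls into time. We call $y$ a *$q$-equilibrium* if each $y_t^g$ minimizes $(\ell(x_t)+q_t^g\tau_t)\cdot z$ over flows $z$ of value $r^g$. Equivalently, every group uses only its cheapest routes. These are the optimality conditions of the convex potential
$$\Phi(y)=\sum_t\Big[\sum_a\int_0^{x_{a,t}}\ell_a(w)\,dw+\sum_g q_t^g\,\tau_t\cdot y_t^g\Big].\tag{3.1}$$
Hence the $q$-equilibria form a nonempty compact convex set and share the same aggregate flows. By continuity, the set of pairs $(q,y)$ with $y$ a $q$-equilibrium is closed.

**Definition 3.1 (DBCP Equilibrium).** A *DBCP equilibrium with discounts* $\beta^g\in[0,1]$ is a $q$-equilibrium with $q_t^g=(1-\beta^g)/v_t^g$ for $g\in\mathcal G_E$ and $q_t^g=1/v_t^g$ for $g\in\mathcal G_I$. If every $\beta^g$ equals $\alpha$, we call it a $(\tau,\alpha)$-DBCP equilibrium.

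### 3.3 Credit-Based Congestion Pricing (CBCP)

Under CBCP, each eligible user holds a budget $B$ for the whole horizon and pays any excess out of pocket.

**Definition 3.2 (CBCP Equilibrium).** A flow $y$ is a $(\tau,B)$-CBCP equilibrium if every ineligible group uses only cheapest routes at the prices $1/v_t^g$, and the flow $y^g$ of every eligible group minimizes
$$\sum_t v_t^g\,\ell(x_t)\cdot z_t+\Big(\sum_t\tau_t\cdot z_t-r^gB\Big)^+\tag{3.2}$$
over sequences $(z_t)$ of flows of value $r^g$.

This is [1, Definition 3.2] after the split of each payment between credit and cash has been optimized.

## 4 Equilibria Characterization

We first record how equilibria respond to prices, and then express credits as prices.

### 4.1 Monotonicity

**Proposition 4.1.** Let $y$ be a $q$-equilibrium and $\hat y$ a $\hat q$-equilibrium. For each $t$,
$$\sum_g(q_t^g-\hat q_t^g)\,\tau_t\cdot(\hat y_t^g-y_t^g)\ \ge\ (\ell(\hat x_t)-\ell(x_t))\cdot(\hat x_t-x_t)\ \ge\ 0.\tag{4.1}$$
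If the left side vanishes for every $t$, then $\hat x=x$ and $\hat y$ is also a $q$-equilibrium.

*Proof.* See Appendix A.1. ∎

### 4.2 Credits as Endogenous Discounts

**Proposition 4.2.** A flow $y$ is a $(\tau,B)$-CBCP equilibrium if and only if it is a DBCP equilibrium with some discounts $\beta^g\in[0,1]$ such that, for every $g\in\mathcal G_E$,
$$\beta^g>0\ \Rightarrow\ S^g(y)\le r^gB,\qquad \beta^g<1\ \Rightarrow\ S^g(y)\ge r^gB.\tag{4.2}$$

*Proof.* See Appendix A.2. ∎

The discount $\beta^g$ is the same on all edges and in all periods, even when VoTs vary over time.

## 5 Budget vs Discount

### 5.1 Setting

Let $M_t$ be the largest total express toll along a path in period $t$, and assume $M:=\sum_tM_t>0$. A discount $\alpha$ can save a user at most $\alpha M$. Following [1], we therefore compare it with the budget $B=\alpha M$. We measure eligible users' *access* by
$$A(y)=\frac1M\sum_{g\in\mathcal G_E}S^g(y)\in[0,1].$$
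For one edge and one period, this is the eligible express lane flow studied in [1]. Under a fixed toll per mile, it is proportional to the distance that eligible users travel on express lanes.

Let $y^D(\alpha)$ and $y^C(\alpha)$ be the largest values of $A$ over the $(\tau,\alpha)$-DBCP and $(\tau,\alpha M)$-CBCP equilibria, respectively.

A network is *series-parallel* if it is built from single edges by series and parallel compositions. It is a *corridor* if it has only one path. Sections 5.3 and 5.4 use the following assumption.

**Assumption 1.** All latencies are convex, and $\ell_{e,1}(0)=\ell_{e,2}(0)=:b_e$ for every edge $e$.

We call $h_{e,k}=\ell_{e,k}-b_e$ the *delay* of lane $(e,k)$. The delays have *order at least* $n\ge1$ if every $h_a(x)/x^n$ is nondecreasing for $x>0$. Convexity gives order at least $1$. The network is *balanced* if $\sum_{e\in P}b_e$ is the same for all paths $P$. Every corridor is series-parallel and balanced.

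Finally, let $\sigma_t(q)$ be the equilibrium value of $\tau_t\cdot x_t$ when all $r$ units of demand face one common price $q$. This function is continuous by uniqueness and closedness, and it is nonincreasing by (4.1).

### 5.2 Access on General Networks

Our first result needs no convexity and no restriction on the topology.

**Theorem 5.1.** Let the ineligible groups be arbitrary. Suppose that either

1. there is one eligible group, or
2. the eligible VoTs are time-invariant and $y^D(0)=0$.

Then, for every $\alpha\in[0,1]$,
$$y^C(\alpha)=\operatorname{med}\{y^D(0),\ \alpha,\ y^D(1)\}.\tag{5.1}$$
In the first case $y^D$ is nondecreasing, and
$$\begin{aligned}
y^D(\alpha)>y^C(\alpha)&\iff y^D(\alpha)>\max\{\alpha,y^D(0)\},\\
y^D(\alpha)<y^C(\alpha)&\iff y^D(\alpha)<\min\{\alpha,y^D(1)\}.
\end{aligned}\tag{5.2}$$

*Proof.* See Appendix B.1. ∎

In words, a credit adds nothing until it exceeds what users would spend anyway. It then raises access one for one, until users have as much as they would take for free.

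### 5.3 Case 1: Single Eligible Group

By (5.2), the comparison depends on how often $y^D$ crosses the diagonal. The next two theorems are our main result.

**Theorem 5.2.** Suppose Assumption 1 holds, all users form one eligible group, and $y^D(1)>0$. Let
$$\alpha^\star=\max\{\alpha\in[0,1]:y^D(\alpha)\ge\alpha\}.$$
Assume one of the following.

1. The network is series-parallel and balanced.
2. The delays are linear, $h_{e,k}(x)=\mu_{e,k}x$, with $\mu_{e,1}\ge\mu_{e,2}>0$.
3. In each period, all paths have the same total express toll, and every express lane with a positive toll is used at the $(\tau,\alpha^\star)$-DBCP equilibrium.

Then $\alpha^\star<1$, $y^D(\alpha^\star)=y^C(\alpha^\star)=\alpha^\star$, and
$$y^D>y^C\ \text{ on }(0,\alpha^\star),\qquad y^D<y^C\ \text{ on }(\alpha^\star,1).$$
Moreover, $\alpha^\star>0$ if and only if $y^D(0)>0$.

*Proof.* See Appendix B.2. ∎

If $y^D(1)=0$, both policies give zero access at every level.

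The threshold statement of [1, Theorem 5.2] is the one-edge, one-period case of condition 1. Even there, Theorem 5.2 needs neither identical lanes nor a third derivative. The proof in [1] rests on convexity of $y^D$, which our argument does not use.

We say that an instance has a *reversal* if there are $0<\alpha<\alpha'<1$ with $y^D(\alpha)<y^C(\alpha)$ and $y^D(\alpha')>y^C(\alpha')$. Theorem 5.2 excludes reversals under its hypotheses.

**Theorem 5.3.** Consider instances with $T=1$ in which all users form one eligible group and the two lanes of each edge share a positive convex latency.

1. On every network that is not a corridor, and for every real $n>1$, some instance with latencies $b_e+\mu_ex^n$ has a reversal.
2. On every network that is not series-parallel, some balanced instance with quartic polynomial latencies has a reversal.
3. Let $0<\alpha_1<\dots<\alpha_J<1/2$, and prescribe one of the two policies at each $\alpha_j$. There is an instance on parallel edges in which the prescribed policy gives strictly more access at every $\alpha_j$. The bound $1/2$ is best possible, since $y^D(\alpha)\le y^C(\alpha)$ for $\alpha\ge1/2$ on every network.

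*Proof.* See Appendix B.3. ∎

Parts 1 and 2, together with Theorem 5.2, prove the table in Section 1. Part 1 includes the usual Bureau of Public Roads (BPR) exponent $n=4$. Part 3 shows that when the threshold fails, the better policy can change arbitrarily often.

### 5.4 Case 2: Single Eligible Group and Several Ineligible Groups

We now add ineligible users. The superscript $E$ denotes the eligible group.

**Assumption 2.** There is one eligible group and at least one ineligible group, and $v_t^E<v_t^g$ for all $g\in\mathcal G_I$ and $t\in[T]$. In addition, one of the following holds.

1. The network is series-parallel and balanced, and the delays have order at least $n$. For some $\kappa\in(0,1)$, we have $h_{e,1}(\kappa z)\ge h_{e,2}((1-\kappa)z)$ for all $e$ and $z\ge0$, and
$$\kappa+\frac{1-\kappa}{n}\ \le\ \frac1r\ \le\ 1-\kappa .$$
2. The network is a corridor, $r=2$, and the lanes of each edge $e$ share a differentiable latency $\ell_e$ with strictly convex derivative.

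The number $\kappa$ bounds the express lane's share of capacity. For quartic BPR latencies with one express lane beside three general purpose lanes, $\kappa=1/4$. The first alternative then allows any eligible share from $7/16$ to $3/4$.

Let $\alpha_-$ and $\alpha_+$ be the smallest and largest values of $1-v_t^E/v_t^g$ over $g\in\mathcal G_I$ and $t\in[T]$. Define
$$y^\dagger(\alpha)=\frac1M\sum_t\sigma_t\Big(\frac{1-\alpha}{v_t^E}\Big),\qquad \alpha^\dagger=\sup\{\alpha\in[0,1):y^\dagger(\alpha)\ge\alpha\}.$$

**Theorem 5.4.** Under Assumptions 1 and 2, $y^D=0$ on $[0,\alpha_-)$ and $y^D=y^\dagger$ on $(\alpha_+,1)$. Moreover:

1. $y^D(\alpha)<y^C(\alpha)$ if $0<\alpha<\alpha_-$.
2. $y^D(\alpha)>y^C(\alpha)$ if $\alpha_+<\alpha<\alpha^\dagger$.
3. $y^D(\alpha)<y^C(\alpha)$ if $\max\{\alpha_+,\alpha^\dagger\}<\alpha<1$.

Under the second alternative of Assumption 2, $\alpha^\dagger=1$ if and only if
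$$\sum_{t}\sum_e\frac{\tau_{e,t}^2}{2v_t^E\,\ell_e'(1)}\le M.\tag{5.3}$$

*Proof.* See Appendix B.4. ∎

For one edge, one period and one ineligible group, $\alpha_-=\alpha_+$ and (5.3) reads $\tau\le2v^E\ell'(1)$. This recovers the regimes of [1, Theorem 5.4].

## 6 Conclusion and Future Work

For a single eligible group under Assumption 1, a threshold separating discounts from credits is guaranteed exactly on corridors, and among balanced instances exactly on series-parallel networks. Where it fails, formula (5.1) still decides the comparison from DBCP equilibria alone.

We have not treated several origin-destination pairs, several eligible groups that already pay tolls without a subsidy, or access measures that are not weighted by tolls. For mixed populations, it also remains to describe the regimes when the eligible share is small or $\alpha\in[\alpha_-,\alpha_+]$.

## References

[1] C.-Y. Chiu, D. Jalota, M. Pavone. Credit vs. discount-based congestion pricing: A comparison study. arXiv:2403.13923, 2024.

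[2] D. Jalota, J. Lazarus, A. Bayen, M. Pavone. Credit-based congestion pricing: Equilibrium properties and optimal scheme design. arXiv:2210.15907, 2022.

[3] C.-Y. Chiu, D. Jalota, M. Pavone. Credit-based vs. discount-based congestion pricing: A comparison study. Preprint, 2026.

[4] M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[5] S. Dafermos, A. Nagurney. Sensitivity analysis for the asymmetric network equilibrium problem. *Mathematical Programming* 28, 1984.

[6] H. Yang, X. Wang. Managing network mobility with tradable credits. *Transportation Research Part B* 45, 2011.

[7] H. M. Southworth. The economics of public measures to subsidize food consumption. *Journal of Farm Economics* 27, 1945.

[8] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior* 57, 2006.

[9] R. Cole, T. Lianeas, E. Nikolova. When does diversity of user preferences improve outcomes in selfish routing? arXiv:1702.07806, 2017.

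[10] E. Nikolova, N. E. Stier-Moses. The burden of risk aversion in mean-risk selfish routing. arXiv:1411.0059, 2014.

[11] V. Bonifaci, M. Salek, G. Schäfer. Efficiency of restricted tolls in non-atomic network routing games. *SAGT*, 2011.

[12] P. Kleer, G. Schäfer. The impact of worst-case deviations in non-atomic network routing games. arXiv:1605.01510, 2016.

[13] M. Englert, T. Franke, L. Olbrich. Sensitivity of Wardrop equilibria. *Theory of Computing Systems* 47, 2010.

[14] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications* 10, 1965.

[15] J. Valdes, R. E. Tarjan, E. L. Lawler. The recognition of series parallel digraphs. *SIAM Journal on Computing* 11, 1982.

## A Section 4 Proofs

### A.1 Proof of Proposition 4.1

Fix $t$ and omit it. For each $g$, the equilibrium conditions give
$$(\ell(x)+q^g\tau)\cdot(\hat y^g-y^g)\ge0,\qquad(\ell(\hat x)+\hat q^g\tau)\cdot(y^g-\hat y^g)\ge0.$$
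Adding all these inequalities gives the first inequality in (4.1). The second holds because latencies are strictly increasing, with equality only if $\hat x=x$.

If the left side of (4.1) is zero, then $\hat x=x$ and every displayed inequality is tight. Thus each $\hat y^g$ is optimal at the price $q^g$. ∎

### A.2 Proof of Proposition 4.2

The objective (3.2) is finite and convex. Hence $y^g$ minimizes it over the flow polytope if and only if $y^g$ minimizes the linear function given by some subgradient at $y^g$.

These subgradients are the vectors $(v_t^g\ell(x_t)+p\,\tau_t)_{t\in[T]}$, where $p=1$ if $S^g(y)>r^gB$, $p=0$ if $S^g(y)<r^gB$, and $p\in[0,1]$ otherwise. With $\beta^g=1-p$, these restrictions are (4.2). The linear problem separates over periods, and dividing its $t$-th part by $v_t^g$ gives Definition 3.1. ∎

## B Section 5 Proofs

### B.1 Proof of Theorem 5.1

**One eligible group.** Let $\mathcal A(\beta)$ be the set of values of $A$ over the $(\tau,\beta)$-DBCP equilibria. It is a nonempty compact interval. If $\beta<\beta'$, only the eligible price changes, and it falls in every period. By (4.1), the eligible toll flow cannot fall in any period. Thus $\max\mathcal A(\beta)\le\min\mathcal A(\beta')$, and $y^D$ is nondecreasing.

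Every $s\in[y^D(0),y^D(1)]$ lies in some $\mathcal A(\beta)$. Indeed, the sets $\{\beta:\min\mathcal A(\beta)\le s\}$ and $\{\beta:\max\mathcal A(\beta)\ge s\}$ are closed and nonempty. They cover $[0,1]$, so they intersect.

By Proposition 4.2, the access values of the $(\tau,\alpha M)$-CBCP equilibria are exactly:

- the elements of $\mathcal A(0)$ greater than $\alpha$;
- the elements of $\mathcal A(1)$ less than $\alpha$;
- $\alpha$ itself, if it lies in some $\mathcal A(\beta)$.

The largest is $y^D(0)$ if $\alpha<y^D(0)$, is $y^D(1)$ if $\alpha>y^D(1)$, and is $\alpha$ otherwise. This proves (5.1). Since $y^D(0)\le y^D(\alpha)\le y^D(1)$, (5.2) follows.

**Several eligible groups.** Let $g_0$ be an eligible group with the largest VoT $\bar v$. Form a *pooled* instance by merging all eligible groups into one with VoT $\bar v$, and write $\bar y^D$ for its DBCP access. At full discount all eligible prices are zero, so $\bar y^D(1)=y^D(1)$.

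We claim that $\bar y^D(0)=0$. Take an unsubsidized equilibrium of the original instance. Since $y^D(0)=0$, each eligible group uses only fastest toll-free routes, so all such routes are optimal for all eligible groups. Merging these groups therefore gives a pooled equilibrium $u$ with zero access.

Let $z$ be any unsubsidized pooled equilibrium. It has the same aggregate flows as $u$. Assign $r^{g_0}z^E$ to group $g_0$, assign $r^gu^E$ to each other eligible group $g$, and assign $r^{g_0}z^g+(1-r^{g_0})u^g$ to each ineligible group $g$. The aggregate flows are unchanged and every group uses cheapest routes. This is an equilibrium of the original instance with access $r^{g_0}A(z)$. Hence $A(z)=0$, which proves the claim.

At $\alpha=0$ the two policies coincide, so let $\alpha>0$ and $s=\min\{\alpha,y^D(1)\}$. By the first part, the pooled instance has a CBCP equilibrium with access $s$. Its discount $\beta$ in Proposition 4.2 is positive. This follows from the claim if $s>0$, and from (4.2) if $s=0$.

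Split the eligible flow of this equilibrium in proportion to the demands, call the result $y$, and set
$$\beta^g=1-(1-\beta)v^g/\bar v\in[\beta,1].$$
All eligible prices equal the pooled price. Condition (4.2) holds because $s\le\alpha$ and because $\beta^g<1$ implies $\beta<1$. So $y$ is a CBCP equilibrium of the original instance with access $s$.

Let $\hat y$ be any other CBCP equilibrium, with discounts $\hat\beta^g$. The left sides of (4.1), summed over $t$, equal
$$\sum_{g\in\mathcal G_E}\frac{(\hat\beta^g-\beta^g)\,(S^g(\hat y)-S^g(y))}{v^g}.$$
This sum is nonnegative, while each term is nonpositive by (4.2). Hence every term vanishes, and so does the left side of (4.1) in every period. By Proposition 4.1, merging the eligible groups in $\hat y$ gives a pooled $(\tau,\beta)$-DBCP equilibrium. Thus $A(\hat y)\le\bar y^D(\beta)\le y^D(1)$.

If $S^g(\hat y)>r^gB$ for some eligible $g$, then $\hat\beta^g=0<\beta^g$ and $S^g(y)\le r^gB$, so the $g$-th term would be negative. Therefore $A(\hat y)\le\alpha$ as well, and $y^C(\alpha)=s$. ∎

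### B.2 Proof of Theorem 5.2

We first study one period with $M_t>0$, in which all $r$ units of demand face a common price $q$. We write $x(q)$ for the equilibrium flow, and omit $t$ from $\tau$ and $\sigma$. Assumption 1 is in force.

If an express lane is used, it costs no more than the adjacent general purpose lane. That lane then has positive delay, so it is used too. Hence
$$x_{e,1}>0\ \Longrightarrow\ x_{e,2}>0\ \text{ and }\ h_{e,2}(x_{e,2})=h_{e,1}(x_{e,1})+q\tau_e.\tag{B.1}$$
Decomposing the flow into paths gives
$$\sum_e\tau_e(x_{e,1}+x_{e,2})\le rM_t.\tag{B.2}$$
It follows that
$$\sigma(q)<rM_t,\qquad\text{and}\qquad\sigma(q')<\sigma(q)\ \text{ if } q'>q\text{ and }\sigma(q)>0.\tag{B.3}$$
The first assertion combines (B.1) and (B.2). For the second, equality would force $x(q')=x(q)$ by Proposition 4.1. Then (B.1) would hold at two different prices on a used lane with a positive toll, which is impossible.

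A *certificate at $q$* is a function $\pi:I\to\mathbb R$ with $\pi(d)-\pi(o)\le qM_t$ and the following property. For each lane $a$ from $i$ to $j$, the number $w_a=\pi(j)-\pi(i)-q\tau_a$ satisfies
$$w_a\le h_a(x_a(q)),\qquad\text{and}\qquad w_a\ge0\ \text{ if }x_a(q)>0.$$

**Lemma B.1.** Let $q>0$ and $\lambda>1$. If the delays have order at least $n$ and there is a certificate at $q$, then
$$\sigma(q)-\sigma(\lambda q)<\frac{\lambda-1}{n}\,\big(rM_t-\sigma(q)\big).\tag{B.4}$$

*Proof.* Put $x=x(q)$, $\delta=x(\lambda q)-x$ and $\Gamma=q(\sigma(q)-\sigma(\lambda q))=-q\,\tau\cdot\delta$. If $\Gamma=0$, then (B.4) follows from (B.3). So assume $\Gamma>0$, in which case some entry of $\delta$ is negative. Proposition 4.1 gives
$$\sum_a\big(h_a(x_a+\delta_a)-h_a(x_a)\big)\delta_a\le(\lambda-1)\Gamma.\tag{B.5}$$

Since $\delta$ is a circulation, $\Gamma=w\cdot\delta$. Let $U=\{a:x_a>0,\ \delta_a>0\}$. A lane outside $U$ has either $x_a=0$, so that $w_a\le0\le\delta_a$, or $x_a>0$, so that $\delta_a\le0\le w_a$. Therefore
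$$\Gamma\le\sum_{a\in U}w_a\delta_a.$$

For $a\in U$, the order condition and Bernoulli's inequality give
$$h_a(x_a+\delta_a)-h_a(x_a)\ge n\,h_a(x_a)\,\delta_a/x_a\ge n\,w_a\delta_a/x_a.$$
All terms in (B.5) are nonnegative, and a lane with $\delta_a<0$ contributes a positive term. Hence
$$\sum_{a\in U}\frac{w_a\delta_a^2}{x_a}<\frac{(\lambda-1)\Gamma}{n}.$$
We also have
$$\sum_{a\in U}w_ax_a\le w\cdot x=r(\pi(d)-\pi(o))-q\sigma(q)\le q\,(rM_t-\sigma(q)).$$
By the Cauchy–Schwarz inequality,
$$\Gamma^2\le\Big(\sum_{a\in U}w_ax_a\Big)\Big(\sum_{a\in U}\frac{w_a\delta_a^2}{x_a}\Big)<q\,(rM_t-\sigma(q))\,\frac{(\lambda-1)\Gamma}{n}.$$
Dividing by $q\Gamma$ proves (B.4). ∎

**Lemma B.2.** A certificate at $q>0$ exists if the network is series-parallel and balanced. It also exists, on any network, if all paths have total express toll $M_t$ and $x(q)$ uses every express lane with a positive toll.

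*Proof.* Consider the first case. Because the network is balanced, replacing latencies by delays changes all route costs by the same constant. Put $x=x(q)$ and
$$c_e=\min\{h_{e,1}(x_{e,1})+q\tau_e,\ h_{e,2}(x_{e,2})\}.$$
Let $\varphi(i)$ be the shortest distance from $o$ to $i$ for the lengths $c_e$. For $e=(i,j)$ we have $\varphi(j)-\varphi(i)\le c_e$. If a lane $a$ of $e$ is used, then $\varphi(j)-\varphi(i)=h_a(x_a)+q\tau_a$.

Build an auxiliary digraph on $I$ with two kinds of arcs:

- a forward arc $i\to j$ of weight $q\tau_a$ for each used lane $a$ from $i$ to $j$;
- a backward arc $j\to i$ of weight $-c_e$ for each edge $e=(i,j)$.

Each arc's weight is at most the increase of $\varphi$ along it, so no cycle has positive weight. Every node can be reached from $o$, by going forward to $d$ and then backward. Let $\pi(i)$ be the largest weight of a walk from $o$ to $i$, so that $\pi(o)=0$.

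The forward arcs give $w_a\ge0$ on used lanes. The backward arcs give $\pi(j)-\pi(i)\le c_e$, and hence $w_a\le h_a(x_a)$ on all lanes.

It remains to bound $\pi(d)$, which is attained by a walk without repeated nodes. In a series-parallel network, every undirected $o$–$d$ path without repeated nodes traverses all its edges forward. This follows by induction, since such a path crosses the junction of a series composition once and stays in one component of a parallel composition. The optimal walk therefore has only forward arcs, and $\pi(d)\le qM_t$.

In the second case, all directed paths from $o$ to a node $i$ have the same total express toll. Let $\pi(i)$ be $q$ times this toll. Then $\pi(d)-\pi(o)=qM_t$, $w_{e,1}=0$ and $w_{e,2}=q\tau_e$. The required bound $q\tau_e\le h_{e,2}(x_{e,2})$ follows from (B.1) if $\tau_e>0$, and is trivial otherwise. ∎

**Lemma B.3.** Under condition 2 of Theorem 5.2, inequality (B.4) holds with $n=1$ for all $q>0$ and $\lambda>1$.

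*Proof.* Define $x$, $\delta$ and $\Gamma$ as in Lemma B.1, and again assume $\Gamma>0$. Let $V=\{e:\tau_e>0,\ \delta_{e,1}<0\}$, which is nonempty. For $e\in V$ we have $x_{e,1}>0$, so (B.1) gives $q\tau_e<\mu_{e,2}x_{e,2}\le\mu_{e,1}x_{e,2}$. Also $\Gamma\le\sum_{e\in V}q\tau_e|\delta_{e,1}|$. By Cauchy–Schwarz and (B.5),
$$\Gamma^2\le\Big(\sum_{e\in V}\frac{(q\tau_e)^2}{\mu_{e,1}}\Big)\Big(\sum_{e\in V}\mu_{e,1}\delta_{e,1}^2\Big)<q\Big(\sum_e\tau_ex_{e,2}\Big)(\lambda-1)\Gamma.$$
By (B.2), the last sum is at most $rM_t-\sigma(q)$. ∎

**Completing the proof.** Here $r=1$ and
$$y^D(\alpha)=\frac1M\sum_t\sigma_t\big((1-\alpha)/v_t^E\big).$$
Periods with $M_t=0$ contribute nothing. This function is continuous. By (B.3), $y^D(1)<1$, and $y^D(\alpha)<y^D(\alpha')$ whenever $\alpha<\alpha'$ and $y^D(\alpha')>0$.

It follows that $\alpha^\star<1$ and $y^D(\alpha^\star)=\alpha^\star$. Then $y^C(\alpha^\star)=\alpha^\star$ by (5.1). For $\alpha\in(\alpha^\star,1)$ we have $y^D(\alpha)<\alpha$ and $y^D(\alpha)<y^D(1)$, so $y^D(\alpha)<y^C(\alpha)$ by (5.2).

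Now let $0\le\alpha<\alpha^\star$. Lowering the discount from $\alpha^\star$ to $\alpha$ multiplies the price in every period by the same factor $\lambda=(1-\alpha)/(1-\alpha^\star)>1$. Under each of the three conditions, the lemmas give (B.4) with $n=1$ at $q=(1-\alpha^\star)/v_t^E$. Summing over periods and dividing by $M$,
$$\alpha^\star-y^D(\alpha)<(\lambda-1)(1-\alpha^\star)=\alpha^\star-\alpha.$$
Thus $y^D(\alpha)>\alpha$. If $\alpha>0$, we also get $y^D(\alpha)>y^D(0)$, so $y^D(\alpha)>y^C(\alpha)$ by (5.2).

Taking $\alpha=0$ shows that $\alpha^\star>0$ implies $y^D(0)>0$. The converse follows from continuity. ∎

### B.3 Proof of Theorem 5.3

**A reduction.** Number the nodes in topological order, and give each edge $(i,j)$ the base latency $j-i>0$. This adds the same constant to every route. All latencies below are added to these base values.

We construct each example on a subnetwork $\mathcal N'$ that is a union of paths and contains all tolled edges. Untolled edges of $\mathcal N'$ may have constant latencies, while tolled edges have strictly increasing ones. To obtain an admissible instance on $\mathcal N$, add $\varepsilon x^n$ on every lane of $\mathcal N'$ and $x^n/\varepsilon$ on every other lane.

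Fix $\alpha$. Let $x^\varepsilon$ be the resulting equilibrium, let $x^0$ be an equilibrium on $\mathcal N'$, and let $\Phi$ be the potential (3.1) without the added terms. Then
$$\Phi(x^\varepsilon)+\frac1{(n+1)\varepsilon}\sum_{a\notin\mathcal N'}(x_a^\varepsilon)^{n+1}\le\Phi(x^0)+O(\varepsilon).$$
So every limit point of $x^\varepsilon$ as $\varepsilon\to0$ is supported on $\mathcal N'$ and minimizes $\Phi$ there. All such minimizers agree on tolled lanes, by strict convexity in those coordinates. Hence $y^D(\alpha)$ converges to $\tau\cdot x^0/M$, with $M$ computed in $\mathcal N$.

The criteria (5.2) are strict inequalities. It therefore suffices to verify them on $\mathcal N'$ at finitely many subsidy levels.

**Part 1.** A network with two paths contains two internally disjoint directed branches with common endpoints. Join them to $o$ and $d$ to form $\mathcal N'$, and let $v^E=1$. Give one edge of the first branch toll $1$ and latency
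$$\gamma+(1-\gamma)(x/c)^n,\tag{B.6}$$
with $c=1/4$ and $\gamma\in(0,1/2)$. Give one edge of the second branch the constant latency $1$. All other latencies and tolls are zero, so $M=1$.

Send flow $c$ on the general purpose lane of the tolled edge, and flow
$$c\left(\frac{(\alpha-\gamma)^+}{1-\gamma}\right)^{1/n}\tag{B.7}$$
on its express lane. Send the remaining flow along the second branch. Apart from the base latency, every used route costs $1$ and no route costs less. Thus $y^D(\alpha)$ equals (B.7).

We get $y^D(0)=y^D(\gamma)=0$ and $y^D(1)=1/4$. Since $n>1$, we also get $y^D(2\gamma)\ge\gamma^{1/n}/4>2\gamma$ for small $\gamma$. By (5.2), the levels $\gamma$ and $2\gamma$ form a reversal.

**Part 2.** We use the following theorem [14, 15]: an acyclic multigraph with one source and one sink is series-parallel if and only if it contains no subdivision of the directed Wheatstone graph. Such a subdivision consists of two internally disjoint directed branches from a node $s$ to a node $s'$, together with a directed path from an interior node $i$ of the first branch to an interior node $j$ of the second that otherwise avoids both.

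Choose a subdivision with $j-i$ as small as possible. Denote its five segments by $P_{si}$, $P_{is'}$, $P_{sj}$, $P_{js'}$ and $P_{ij}$. Let $e_1$ be the last edge of $P_{sj}$ and $e_2$ the first edge of $P_{is'}$.

No path of $\mathcal N$ contains both $e_1$ and $e_2$. The edge $e_1$ cannot come first, because $i<j$. If $e_2$ came first, there would be a directed path $Q$ from the head of $e_2$ to the tail of $e_1$, with all nodes strictly between $i$ and $j$. It starts in the interior of the first branch and ends in the interior of the second. Take its first node on the second branch and its last earlier node on the first branch. The part of $Q$ between them gives a subdivision with a smaller gap, a contradiction.

Join the subdivision to $o$ and $d$ to form $\mathcal N'$. Give $e_1$ and $e_2$ toll $1$ and latency $9000x^4$. Give latency $2x$ to both lanes of one edge of $P_{si}$ and of one edge of $P_{js'}$. All other latencies and tolls are zero. Then $M=1$ in $\mathcal N$ and the instance is balanced. Take $v^E=11/10$, so that $q=10(1-\alpha)/11$, and use $n=4$ in the reduction.

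Consider first one tolled edge in parallel with one linear edge, with unit demand. Let $x_1,x_2$ be the equilibrium flows on the lanes of the tolled edge. The linear edge splits its flow evenly and has delay $1-x_1-x_2$. Every untolled lane is used, since it would have zero delay if empty. Hence
$$9000x_2^4=1-x_1-x_2,\qquad 9000x_1^4+q\ge9000x_2^4.\tag{B.8}$$
By (B.8) and (B.1), $x_1\le x_2\le1/10$.

In $\mathcal N'$, place these flows on the pair $(P_{sj},P_{si})$ and again on the pair $(P_{is'},P_{js'})$. Send $1-2(x_1+x_2)>0$ along $P_{ij}$. Flow is conserved. Every route uses exactly one segment from each pair, so this is an equilibrium, and $y^D(\alpha)=2x_1$.

If $\alpha\le1/100$, then $q\ge9/10\ge9000x_2^4$, so $x_1=0$ by (B.1). If $\alpha=1/20$, then $q=19/22<0.87$. In that case $x_1\le1/40$ is impossible, because (B.8) would give
$$q\ge1-\frac1{40}-\frac1{10}-\frac{9000}{40^4}>0.87.$$
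Thus $y^D(0)=y^D(1/100)=0$ and $y^D(1)\ge y^D(1/20)>1/20$. By (5.2), the levels $1/100$ and $1/20$ form a reversal.

**Part 3.** Choose $0=s_0<s_1<\dots<s_{J+1}<1/2$ with $s_{J+1}>\alpha_J$, taking $s_j>\alpha_j$ where DBCP is prescribed and $s_j<\alpha_j$ where CBCP is prescribed. Put $\alpha_0=0$ and $v^E=1$.

Take one untolled edge of constant latency $1$, in parallel with $J+1$ edges of toll $1$. The $j$-th tolled edge has latency (B.6) with $c=s_j-s_{j-1}$ and $\gamma=\alpha_{j-1}$. The flows of Part 1 put at most $2s_{J+1}<1$ on the tolled edges, so they again form an equilibrium, and $y^D$ is the sum of the corresponding terms (B.7).

Hence $y^D(0)=0$ and $y^D(1)=s_{J+1}$, while $y^D(\alpha_j)\to s_j$ as $n\to\infty$. For large $n$, (5.2) gives the prescribed pattern.

Finally, on any network with identical lanes, (B.1) gives $x_{e,1}\le x_{e,2}$. So $y^D(1)\le1/2$ by (B.2), and (5.1) gives $y^C(\alpha)=y^D(1)\ge y^D(\alpha)$ for $\alpha\ge1/2$. ∎

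### B.4 Proof of Theorem 5.4

Under the second alternative of Assumption 2, put $\kappa=1/2$. Both alternatives then give $1\ge\kappa r$ and $r-1\ge\kappa r$. They also give
$$h_{e,1}(x_{e,1})<h_{e,2}(x_{e,2})\ \Longrightarrow\ x_{e,1}<\kappa(x_{e,1}+x_{e,2}).\tag{B.9}$$
Indeed, with $z=x_{e,1}+x_{e,2}$, the inequality $x_{e,1}\ge\kappa z$ would imply
$$h_{e,1}(x_{e,1})\ge h_{e,1}(\kappa z)\ge h_{e,2}((1-\kappa)z)\ge h_{e,2}(x_{e,2}).$$

**Lemma B.4.** Under Assumptions 1 and 2, fix a period and a $q$-equilibrium. Any set of groups with total demand at least $\kappa r$ contains a group for which a toll-free route is cheapest.

*Proof.* Let $\mathcal K$ be a subnetwork in the series-parallel decomposition. Each group's flow in $\mathcal K$ uses only its cheapest routes between the terminals of $\mathcal K$. Call a group *captive in $\mathcal K$* if none of its cheapest routes in $\mathcal K$ is toll-free. A toll-free route that is cheapest at one price remains cheapest at higher prices. So if a group is captive, every group with a lower or equal price is captive too.

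We prove by induction that if $\mathcal K$ carries total flow $z>0$, then its captive groups send less than $\kappa z$ through it.

- *Single edge.* If the captive flow is positive, it lies on the express lane, and that lane is strictly faster than the other. Now apply (B.9).
- *Series composition.* A group is captive if and only if it is captive in at least one component. The two captive sets are nested, so their union is one of them. Each group sends the same flow through both components, so the bound for that component applies.
- *Parallel composition.* A captive group that sends flow through a component is captive in that component. Add the bounds for the components that carry flow.

Taking $\mathcal K=\mathcal N$ proves the lemma. ∎

**Computing $y^D(\alpha)$.** If a toll-free route is cheapest at some price, then at every strictly higher price all cheapest routes are toll-free.

For $\alpha<\alpha_-$, the eligible price exceeds every ineligible price in every period. Lemma B.4, applied to $\mathcal G_I$, shows that eligible users incur no tolls. Hence $y^D(\alpha)=0$.

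For $\alpha_+<\alpha<1$, the eligible price is strictly the lowest. Lemma B.4, applied to the eligible group, shows that the fastest toll-free routes are cheapest at that price. Ineligible users take only those routes. The aggregate flow is therefore the equilibrium for the common price $(1-\alpha)/v_t^E$, and all tolled flow is eligible. Hence $y^D(\alpha)=y^\dagger(\alpha)$.

At common price zero, every lane of a balanced series-parallel network is used. To see this, consider a parallel composition that carries flow. Its components have equal free-flow times, so an empty component would be strictly faster than a used route in the other. The same holds for the two lanes of an edge, and the assertion follows by induction.

Thus $y^\dagger(1)>0$. By (B.3), monotonicity of $y^D$ and continuity of $y^\dagger$,
$$y^\dagger(\alpha)<y^\dagger(1)\le y^D(1)\qquad\text{for all }\alpha<1.\tag{B.10}$$

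**Crossing the diagonal.** We claim that for $q>0$, $\lambda>1$ and $M_t>0$,
$$M_t-\sigma_t(\lambda q)<\lambda\,(M_t-\sigma_t(q)).\tag{B.11}$$

Under the first alternative, (B.1), (B.2) and (B.9) give $\sigma_t(q)\le\kappa rM_t$. The lower bound on $1/r$ is equivalent to $(n-1)\kappa r\le n-r$. Hence $(n-1)\sigma_t(q)\le(n-r)M_t$, which rearranges to
$$\frac{rM_t-\sigma_t(q)}{n}\le M_t-\sigma_t(q).$$
Lemmas B.1 and B.2 now give (B.11).

Under the second alternative, every edge carries flow $2$. Put $u_e(q)=1-x_{e,1}(q)$ and
$$\Delta_e(u)=\ell_e(1+u)-\ell_e(1-u),\qquad u\in[0,1].$$
The derivative $\ell_e'(1+u)+\ell_e'(1-u)$ is strictly increasing in $u$, so $\Delta_e$ is strictly convex. It is also increasing, with $\Delta_e(0)=0$. On an edge with a positive toll, $u_e(q)$ solves $\Delta_e(u)=q\tau_{e,t}$ if $q\tau_{e,t}<\Delta_e(1)$, and equals $1$ otherwise.

On such an edge, $u_e(\lambda q)<\lambda u_e(q)$. This is clear if $\lambda u_e(q)>1$. Otherwise it follows from $\Delta_e(\lambda u_e(q))>\lambda\Delta_e(u_e(q))=\lambda q\tau_{e,t}$. Since $M_t-\sigma_t(q)=\sum_e\tau_{e,t}u_e(q)$, we again obtain (B.11).

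Summing (B.11) over periods shows that
$$R(\alpha)=\frac{1-y^\dagger(\alpha)}{1-\alpha}$$
is strictly increasing on $[0,1)$. We have $y^\dagger(\alpha)\ge\alpha$ exactly when $R(\alpha)\le1$. Thus $y^\dagger(\alpha)>\alpha$ for $\alpha<\alpha^\dagger$, and $y^\dagger(\alpha)<\alpha$ for $\alpha^\dagger<\alpha<1$. The three comparisons now follow from (5.2), (B.10) and $y^D(0)=0$.

Finally, under the second alternative, $u_e(q)/q\to\tau_{e,t}/(2\ell_e'(1))$ as $q\to0$. Therefore
$$\lim_{\alpha\to1}R(\alpha)=\frac1M\sum_t\sum_e\frac{\tau_{e,t}^2}{2v_t^E\,\ell_e'(1)}.$$
Since $R$ is increasing, $\alpha^\dagger=1$ if and only if this limit is at most one, which is (5.3). ∎
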